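# The Price of a Sampling Order in Variational Inequalities: Near-Optimal Complexity for Every Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The summands of a finite-sum variational inequality often arrive in an order that is neither independent nor controlled by the method. We determine, up to powers of $\log n$, the cost of every order generated by an irreducible Markov chain on the $n$ indices. Let the summands be $L$-Lipschitz and their mean $\mu$-strongly monotone, with $L/\mu\ge2$. For $\varepsilon\le n^{-C}$, where $C$ is an absolute constant, the dimension-free number of steps needed to reach relative squared error $\varepsilon$ is
$$\widetilde\Theta\big((H+\Phi L/\mu)\log(1/\varepsilon)\big).$$
Here $H$ is the largest commute time, and $\Phi$ is the Frobenius norm of the pseudoinverse of the chain's Laplacian. The upper bound is attained by an Extragradient method with nested variance reduction. The lower bound holds for all randomized methods, even when every summand is affine and strongly monotone. For doubly stochastic chains we also treat the monotone case. As a consequence, a random walk on a four-dimensional torus matches independent sampling up to logarithms, although its mixing time is of order $\sqrt n$.

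## 1 Introduction

Variational inequalities (VIs) give a common language for convex minimization, saddle point problems and equilibrium computation. We study the problem
$$\text{find } z^*\in Z \text{ such that } \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\quad\forall z\in Z,\qquad F=\frac1n\sum_{i=1}^nF_i, \tag{1}$$
where $F$ is monotone, $g$ is proper, convex and lower semicontinuous, and $Z=\operatorname{dom}g\subseteq\mathbb R^d$.

A stochastic method uses one summand $F_{i_t}$ at step $t$. With independent indices and condition number $\kappa$, variance reduction (VR) lowers the complexity from $\widetilde O(n\kappa)$ to $\widetilde O(n+\sqrt n\,\kappa)$. In applications, however, the order is often imposed by storage or by a network.

**Example 1 (Block shuffling with replacement).** The data are stored in blocks of size $b$. A uniformly random block is read from start to end, then another one is drawn, and so on. The case $b=1$ is independent sampling, and $b=n$ is the cyclic order.

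**Example 2 (Random walks).** Each summand belongs to a node of a graph. A token carrying the state of the method walks on the graph and can use only the summand at its current node.

Medyakov et al. [2025] analyze Extragradient under Random Reshuffling (RR) and Shuffle Once (SO). They ask whether shuffling can match independent sampling for VIs, and they point to Markov chains as another use for their technique. This suggests a quantitative question: *given a rule for selecting indices, what replaces $\sqrt n$ in the optimal complexity?*

We answer it for every irreducible Markov chain on the indices. For a doubly stochastic transition matrix $P$, the answer is, up to logarithms,
$$\Phi=\|(I-P)^\dagger\|_F .$$
For lazy, reversible and transitive chains, $\Phi$ has the order of the time needed for two independent trajectories to intersect [Peres et al., 2017]. The familiar $\sqrt n$ can therefore be read as a birthday bound.

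**Related Works.** The basic method for (1) is Extragradient [Korpelevich, 1976]. For independent sampling, VR was developed by Palaniappan and Bach [2016] and Alacaoglu and Malitsky [2022]. Lower bounds with the factor $\sqrt n$ were proved under mean-square Lipschitz conditions by Han et al. [2024] and Zhou [2026].

VIs with Markovian noise were studied by Beznosikov et al. [2023], Solodkin et al. [2024] and Nakul et al. [2026]. When the noise does not vanish at the solution, their rates are sublinear and depend on the mixing time. For finite-sum minimization along a chain, Even [2023] and Zhu et al. [2026] analyze VR methods. Even also proves hitting-time lower bounds for linear-span methods, with smoothness imposed only on the mean. Table 1 compares the bounds for VIs.

| Algorithm | Sampling | Strongly monotone complexity |
|---|---|---|
| Extragradient with VR [Alacaoglu and Malitsky, 2022] | Independent | $\widetilde O(n+\sqrt n\kappa)$ |
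| Extragradient with VR [Medyakov et al., 2025] | RR / SO | $\widetilde O(n\kappa^2)$ |
| Extragradient with exact values of $F$ | Markov | $\widetilde O(H\kappa)$ |
| First row, using one index in every $\widetilde O(\tau)$ | Markov | $\widetilde O(\tau n+\tau\sqrt n\kappa)$ |
| Randomized Extragradient [Beznosikov et al., 2023] | Markov | $\widetilde O(\tau\kappa+\tau\sigma^2/(\mu^2\varepsilon))$ |
| **Upper bound (this paper)** | Markov | $\widetilde O(H+\Phi\kappa)$ |
| **Lower bound for each chain (this paper)** | Markov | $\widetilde\Omega(H+\Phi\kappa)$ |

*Table 1. Here $\tau$ is the mixing time, $H$ the largest commute time and $\sigma$ a uniform bound on the noise. The initial distance is $1$.*

**Contributions.**

- *A new estimator.* For a doubly stochastic chain, two windows of length $T$, corrected for their intersections, estimate the mean of bounded vectors with error $O(\Phi/T)$.
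- *Convergence estimates.* Combining this estimator with $O(\log n)$ nested reference points gives the upper bound in Table 1, and a corresponding bound for monotone operators.
- *Lower bounds for each chain.* We turn the Green function of the chain into a hard affine problem on a tree. The bound applies to all randomized methods in sufficiently high dimension.
- *Characterization.* For $\kappa\ge2$ and $\varepsilon\le n^{-C}$, the two bounds differ by a factor $O(\log^3n)$. Reversibility and aperiodicity are not needed.

RR is not a Markov chain on the indices, so it is outside the scope of this characterization.

## 2 Setup

**Assumptions.** Throughout, $n\ge2$ and $z^0\in Z$.

**Assumption 1.** Every $F_i$ is $L$-Lipschitz on $Z$.

**Assumption 2.** Problem (1) has a solution $z^*$, and $\langle F(u)-F(u'),u-u'\rangle\ge\mu\|u-u'\|^2$ on $Z$ for some $\mu\ge0$. If $\mu>0$, we write $\kappa=L/\mu$.

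**Assumption 3.** The indices $i_0,i_1,\dots$ form an irreducible Markov chain on $\{1,\dots,n\}$ with transition matrix $P$ and stationary distribution $\pi$. The method does not influence the chain.

**Parameters of the chain.** Let $\tau_A=\min\{t\ge0:i_t\in A\}$. Define
$$H=\max_{x,y}(\mathbb E_x\tau_y+\mathbb E_y\tau_x),\qquad \mathcal L=n\operatorname{diag}(\pi)(I-P),\qquad\Phi=\|\mathcal L^\dagger\|_F,$$
where $\dagger$ denotes the Moore–Penrose inverse. If $P$ is doubly stochastic, then $\mathcal L=I-P$.

**Oracle model.** At time $t$, a method sees $i_t$ and may evaluate $F_{i_t}$ at adaptively chosen points. Its total number of evaluations may be any finite number fixed independently of the dimension. Randomness, memory, arithmetic and the map
$$\operatorname{prox}_{\gamma g}(z)=\arg\min_u\{\gamma g(u)+\tfrac12\|u-z\|^2\}$$
are free.

Let $\mathcal T(P,\kappa,\varepsilon)$ be the least $T$ for which some method, stopped at time $T$, returns $\hat z$ with
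$$\|\hat z-z^*\|^2\le\varepsilon\|z^0-z^*\|^2 \tag{2}$$
with probability at least $3/4$. This must hold for every $i_0$, every dimension, and every problem satisfying Assumptions 1 and 2.

For monotone problems, fix $D\ge\|z^0-z^*\|$ and measure accuracy by
$$\operatorname{Gap}(z)=\sup_{u\in Z,\ \|u-z^0\|\le D}\{\langle F(u),z-u\rangle+g(z)-g(u)\}.$$

## 3 Algorithms and Convergence Analysis

In Sections 3.1–3.3 the matrix $P$ is doubly stochastic. Section 3.4 removes this restriction.

### 3.1 Estimating the Operator from Two Windows

The error of a plain average over a window of length $T$ typically decays as $T^{-1/2}$. We combine two windows so that their errors multiply. Put
$$J=\big\lceil\log_2\big(2H(1+\ln n)/\Phi\big)\big\rceil,\qquad T_l=2^l\lceil160\Phi\rceil .$$
Appendix A shows that $1\le J=O(\log n)$. A *pause* advances the chain by a sum of $\lceil\log_2n\rceil$ independent numbers, each uniform on $\{1,\dots,\lceil4\Phi\rceil\}$.

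> **Algorithm 1: the estimator $U_j(u,u')$, for $0\le j\le J$**
>
> 1. Put $f(i)=F_i(u)-F_i(u')$. Draw $M\in\{0,\dots,J-j\}$ with $\mathbb P(M\ge m)=3^{-m}$.
> 2. For $l=j,\dots,j+M$:
>    - If $l<J$, pause, read $T_l$ consecutive indices, pause again, and read $T_l$ more. For $a=1,2$, let $\nu_a(i)$ be $n/T_l$ times the number of occurrences of $i$ in window $a$. Set
>    $$Y_l=\frac1n\sum_i\big(\nu_1(i)+\nu_2(i)-\nu_1(i)\nu_2(i)\big)f(i).$$
>    - If $l=J$, follow the chain until every index has appeared, and set $Y_J=\frac1n\sum_if(i)$.
> 3. Return $Y_j+\sum_{m=1}^M3^m(Y_{j+m}-Y_{j+m-1})$.

The vector $Y_l$ is computed online. A visit has weight $1/T_l$ in the first window and $(1-\nu_1(i_t))/T_l$ in the second.

Step 3 is the randomized truncation of Rhee and Glynn [2015]. Related devices were applied to Markovian noise by Dorfman and Levy [2022] and Beznosikov et al. [2023]. The error calculation for $Y_l$ resembles the second-moment method for intersections of walks [Peres et al., 2017].

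**Lemma 1.** *Suppose Assumptions 1 and 3 hold and $P$ is doubly stochastic. Conditionally on any past that determines $j,u,u'$,*
$$\mathbb E\,U_j=F(u)-F(u'),\qquad \mathbb E\|U_j-F(u)+F(u')\|^2\le4^{-j}L^2\|u-u'\|^2 .$$
*The call takes $O(\Phi(2^j+\log n))$ steps in expectation, with at most two evaluations per step.*

### 3.2 Extragradient with Nested Variance Reduction

By Lemma 1, doubling the time halves the error. To use this at every scale, we keep reference points $\omega_0,\dots,\omega_J$ and estimates $\Delta_j$ of $F(\omega_j)$. Level $j$ is refreshed with probability $p_j=2^{-j}$, and its error persists until the next refresh. We absorb this error by pulling the iterate towards all reference points, with weights
$$a_j=p_j/2\quad(1\le j\le J),\qquad a_0=1-\sum_{j\ge1}a_j\ge\tfrac12 .$$
The pull towards a single reference point comes from Alacaoglu and Malitsky [2022]. Nested reference points were used for nonconvex minimization by Zhou et al. [2018].

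> **Algorithm 2: Extragradient with nested variance reduction**
>
> Compute $F(z^0)$ exactly. Set $\omega_j=z^0$ and $\Delta_j=F(z^0)$ for all $j$. For $k=0,1,\dots$:
>
> 1. $\bar z=\sum_{j=0}^Ja_j\omega_j$.
> 2. $z^{k+1/2}=\operatorname{prox}_{\gamma g}(\bar z-\gamma\Delta_0)$.
> 3. $\hat F=\Delta_0+U_0(z^{k+1/2},z^k)$.
> 4. $z^{k+1}=\operatorname{prox}_{\gamma g}(\bar z-\gamma\hat F)$.
> 5. Draw $\ell\in\{0,\dots,J\}$ with $\mathbb P(\ell\ge j)=p_j$.
> 6. If $\ell<J$, set $\delta=\Delta_{\ell+1}+U_\ell(z^{k+1},\omega_{\ell+1})$. Otherwise compute $\delta=F(z^{k+1})$ exactly.
> 7. Set $(\omega_j,\Delta_j)=(z^{k+1},\delta)$ for all $j\le\ell$.

The method stores $O(\log n)$ vectors and $O(n)$ counters. It depends on $P$ only through $\Phi$ and $H$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, $P$ is doubly stochastic and $\gamma=1/(24L)$. Then $K$ iterations of Algorithm 2 take $O((H+K\Phi)\log n)$ steps in expectation, and*
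$$\mathbb E\|z^K-z^*\|^2\le2(J+1)(1-\theta)^K\|z^0-z^*\|^2,\qquad\theta=\min\Big\{\frac{\gamma\mu}{J+1},\,2^{-J-3}\Big\},$$
$$\mathbb E\operatorname{Gap}\Big(\frac1K\sum_{k<K}z^{k+1/2}\Big)\le\frac{72(J+1)LD^2}{K}.$$

**Corollary 1.** *In the setting of Theorem 1, if $\mu>0$ and $\varepsilon\le1/n$, then (2) holds in expectation after*
$$O\big((H+\Phi\kappa)\log^2n\,\log(1/\varepsilon)\big)$$
*expected steps and oracle calls. For $\mu\ge0$, an expected gap of at most $\varepsilon$ is reached after $O\big(H\log n+\Phi LD^2\varepsilon^{-1}\log^2n\big)$ expected steps and oracle calls.*

### 3.3 Lower Bounds

**Theorem 2.** *Let $P$ be irreducible and doubly stochastic, let $i_0$ be uniform, and let $g=0$ and $z^0=0$. Consider any randomized method stopped at time $T$, applied to problems of arbitrary dimension with affine $L$-Lipschitz summands.*

*(a) Let $\kappa\ge2$ and $\varepsilon<1/5$. If the method achieves (2) with probability at least $1/2$ whenever every summand is $\mu$-strongly monotone, then*
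$$T+2H\ge\max\Big\{\frac{\Phi\kappa}{4000\ln n},\ \frac{H}{92\ln(1+3n)}\Big\}\ln\frac1{5\varepsilon}. \tag{3}$$

*(b) Let $\varepsilon\le LD^2/288$. If the method achieves $\operatorname{Gap}\le\varepsilon$ with probability at least $1/2$ whenever every summand is monotone and $\|z^*\|\le D$, then*
$$T+2H=\Omega\Big(\frac{\Phi LD^2}{\varepsilon\log n}\Big).$$

**Remark 1.** The bounds remain valid if the method knows $P$ and sees the whole index sequence in advance. The instances in (a) satisfy the componentwise Lipschitz and monotonicity assumptions of Medyakov et al. [2025].

A standard construction divides the links of a tridiagonal problem between two distant sets of indices [Arjevani and Shamir, 2015; Scaman et al., 2017; Even, 2023]. Under Assumption 1, a link owned by a fraction $p$ of the indices contributes only $pL$ to the mean. For independent sampling this loses the entire factor $\sqrt n$.

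We replace the path by a tree. Many sets own mutually orthogonal branches, whose contributions add in squares. The solution spreads over all branches, while a trajectory of the chain can follow few of them quickly. Taking the sets to be level sets of the Green function produces the Frobenius norm.

### 3.4 The Complexity of an Arbitrary Chain

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every irreducible $P$, every $\kappa\ge2$ and every $0<\varepsilon\le n^{-C}$,*
$$\frac c{\ln n}\le\frac{\mathcal T(P,\kappa,\varepsilon)}{(H+\Phi\kappa)\ln(1/\varepsilon)}\le C\ln^2n .$$
*The upper bound also holds for the number of oracle calls, and its method uses $P$ only through $\pi$, $\Phi$ and $H$. Both bounds remain valid if every summand is required to be $\mu$-strongly monotone.*

**Remark 2.** In this range of accuracies, a family of chains attains the independent-sampling complexity $\widetilde O((n+\sqrt n\kappa)\log(1/\varepsilon))$ for all $\kappa\ge2$ if and only if $H=\widetilde O(n)$ and $\Phi=\widetilde O(\sqrt n)$.

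## 4 Examples

### 4.1 Block Shuffling

In Example 1, identify $\mathbb R^n$ with $\mathbb R^{n/b}\otimes\mathbb R^b$. The matrix $P$ splits orthogonally into one cyclic shift and $n/b-1$ nilpotent shifts, all of size $b$. Hence
$$\Phi^2=\sum_{k=1}^{b-1}\frac1{4\sin^2(\pi k/b)}+\Big(\frac nb-1\Big)\frac{b(b+1)}2=\frac{b^2-1}{12}+\frac{(n-b)(b+1)}2\asymp nb .$$
Also $H\asymp n$. The complexity is therefore $\widetilde\Theta((n+\sqrt{nb}\,\kappa)\log(1/\varepsilon))$. Up to logarithms, reading sequential blocks of length $b$ costs a factor $\sqrt b$ on ill-conditioned problems.

### 4.2 Random Walks

For the simple random walk on a connected graph, $\mathcal L$ is the graph Laplacian divided by the average degree. Take the torus of fixed dimension $r$ and side $m$, so that $n=m^r$. The nonzero eigenvalues have order $\|k\|^2/m^2$, where $k\in\mathbb Z^r$ and $0<\|k\|_\infty\le m/2$. Thus $\Phi^2\asymp m^4\sum_k\|k\|^{-4}$. Together with the classical estimates in Levin and Peres [2017], this gives the following orders.

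| $r$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| Mixing time of the lazy walk | $n^2$ | $n$ | $n^{2/3}$ | $\sqrt n$ | $n^{2/r}$ |
| $H$ | $n^2$ | $n\log n$ | $n$ | $n$ | $n$ |
| $\Phi$ | $n^2$ | $n$ | $n^{2/3}$ | $\sqrt{n\log n}$ | $\sqrt n$ |

The walk matches independent sampling up to logarithms exactly when $r\ge4$. For $r=4$, both linearly convergent Markov baselines in Table 1 contain the term $n\kappa$, whereas Algorithm 2 needs $\widetilde O(n+\sqrt n\kappa)$ steps.

## 5 Conclusion

Up to logarithms, the two numbers $H$ and $\Phi$ describe the high-accuracy cost of a Markov sampling order for strongly monotone finite-sum VIs. The factor $O(\log^3n)$ between our bounds remains to be closed. It would also be useful to find an analogous description for orders with long memory, such as arbitrary distributions over permutations.

# Appendix

In Appendices A–D, $P$ is doubly stochastic unless stated otherwise.

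## A Basic Inequalities

Let $\Pi=\mathbf 1\mathbf 1^\top/n$ and $G=(I-P)^\dagger$. Then $\|P\|_2=1$, $G\mathbf 1=G^\top\mathbf 1=0$ and $(I-P)G=I-\Pi$. It follows that
$$\sum_{r=a}^{b-1}(P^r-\Pi)=(P^a-P^b)G,\qquad \mathbb E_x\tau_y=n(G_{yy}-G_{xy}). \tag{4}$$
For the second identity, both sides vanish at $x=y$ and solve $h=1+Ph$ elsewhere.

By (4), $nG_{xy}=\frac1n\sum_{x'}\mathbb E_{x'}\tau_y-\mathbb E_x\tau_y$, so $|G_{xy}|\le H/n$. The commute time between $x$ and $y$ is $n(G_{xx}+G_{yy}-G_{xy}-G_{yx})$. Together with $\|I-P\|_2\le2$, these facts give
$$\tfrac12\le\Phi\le H\le2n\Phi .$$
They also show that $P$ and $P^\top$ have the same $\Phi$ and $H$. In particular, $1\le J=O(\log n)$ and $2^J\Phi\asymp H\log n$.

We use three classical facts, valid for any finite irreducible chain [Aldous and Fill, 2002, Chapter 2].

- *Matthews' bound.* From any state, the expected time to visit all states is at most $H(1+\ln n)$.
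- *Kac's formula.* For nonempty $B$ and $\tau_B^+=\min\{t\ge1:i_t\in B\}$, we have $\sum_{x\in B}\pi_x\mathbb E_x\tau_B^+=1$.
- *Occupation identity.* During a round trip from $x$ to $y$ and back, the expected number of steps taken from a state $x'$ is $\pi_{x'}$ times the expected length of the trip.

Finally, $\operatorname{prox}_{\gamma g}$ is nonexpansive, and $\hat z=\operatorname{prox}_{\gamma g}(z)$ satisfies
$$\langle\hat z-z,u-\hat z\rangle\ge\gamma(g(\hat z)-g(u))\qquad\forall u\in Z. \tag{5}$$

## B The Two-Window Estimator

**Proof of Lemma 1.** Let $\bar f=\frac1n\sum_if(i)$ and $\sigma=L\|u-u'\|$, so that $\|f(i)\|\le\sigma$.

*Pauses.* Let $b=\lceil4\Phi\rceil$ and $\bar P=\frac1b\sum_{r=1}^bP^r$. By (4), $\|\bar P-\Pi\|_2\le2\Phi/b\le1/2$. The transition matrix of a pause is $\bar P^{\lceil\log_2n\rceil}$, so its entries are at most $2/n$. The conditional joint law of the two windows is therefore at most $4$ times the law of two independent stationary windows.

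*Stationary windows.* For a stationary window of length $T$, let $\Sigma_{xy}=\mathbb E(\nu(x)-1)(\nu(y)-1)$. By (4),
$$\Sigma=\frac n{T^2}\sum_{m=1}^T\Big[(I-P^m)G+\big((P-P^m)G\big)^\top\Big],\qquad\text{so}\qquad\|\Sigma\|_F\le\frac{4n\Phi}T .$$
The error of $Y_l$ factorizes:
$$\bar f-Y_l=\frac1n\sum_x(1-\nu_1(x))(1-\nu_2(x))f(x).$$
For independent stationary windows, its second moment is
$$\frac1{n^2}\sum_{x,y}\Sigma_{xy}^2\langle f(x),f(y)\rangle\le\frac{16\Phi^2\sigma^2}{T_l^2}.$$
For the actual windows we conclude that
$$\big(\mathbb E\|Y_l-\bar f\|^2\big)^{1/2}\le8\Phi\sigma/T_l\le2^{-l}\sigma/20 .$$
This also holds for $Y_J=\bar f$.

*Truncation.* For the analysis, define all of $Y_j,\dots,Y_J$ by continuing step 2 regardless of $M$. These vectors are independent of $M$, and
$$U_j-\bar f=\sum_{m=1}^{J-j}\big(3^m\mathbf 1_{\{M\ge m\}}-1\big)(Y_{j+m}-Y_{j+m-1}).$$
The $m$-th scalar factor has mean zero and variance at most $3^m$. Hence $U_j$ is unbiased, and Minkowski's inequality gives
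$$\big(\mathbb E\|U_j-\bar f\|^2\big)^{1/2}\le\frac3{20}\,2^{-j}\sigma\sum_{m\ge1}\big(\sqrt3/2\big)^m\le2^{-j}\sigma .$$
Computing $Y_l$ takes $O(\Phi(2^l+\log n))$ expected steps; for $l=J$ this follows from Matthews' bound. Level $j+m$ is computed with probability $3^{-m}$. Summing over $m$ gives the stated cost. ∎

## C Extragradient with Nested Variance Reduction

**Proof of Theorem 1.** The initialization takes $O(H\log n)$ expected steps. By Lemma 1, an iteration takes $O\big(\sum_jp_j\Phi(2^j+\log n)\big)=O(\Phi\log n)$ expected steps. All second moments below are finite by induction on $k$.

Write $w=z^{k+1/2}$ and $z^+=z^{k+1}$. The symbols $\omega_j,\Delta_j$ denote values at the start of iteration $k$, so $\omega_0=z^k$. Put
$$r_j=\mathbb E\|w-\omega_j\|^2,\qquad R_k=\sum_{j=0}^Jp_jr_j .$$

*Stored errors.* For $j<J$, define
$$e_j^k=(\Delta_j-\Delta_{j+1})-(F(\omega_j)-F(\omega_{j+1})).$$
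Let $\xi_k$ be the error of the call in line 3. Since $\Delta_J=F(\omega_J)$,
$$\eta_k:=\hat F-F(w)=\xi_k+\sum_{j<J}e_j^k .$$

Consider the update of the triple $(e_j,\omega_j,\omega_{j+1})$. If $\ell<j$, it is unchanged. If $\ell>j$, the new $e_j$ is zero. If $\ell=j$, the new $e_j$ is the error of a call made after both new points are determined. The variable $\ell$ is independent of everything before it. Lemma 1 and induction on $k$ thus give, for every fixed $u$,
$$\mathbb E\langle e_j^k,\omega_j-u\rangle=0,\qquad\mathbb E\|e_j^k\|^2\le p_j^2L^2\,\mathbb E\|\omega_j-\omega_{j+1}\|^2. \tag{6}$$
If $\mathcal F_k$ is the history before iteration $k$, the same three cases give
$$\mathbb E[e_j^{k+1}\mid\mathcal F_k]=(1-p_j)e_j^k. \tag{7}$$

*One iteration.* Apply (5) to $z^+$ with test point $u\in Z$, and to $w$ with test point $z^+$. Adding the results yields
$$\gamma[\langle\hat F,w-u\rangle+g(w)-g(u)]\le\langle z^+-\bar z,u-z^+\rangle+\langle w-\bar z,z^+-w\rangle+\gamma\langle\hat F-\Delta_0,w-z^+\rangle .$$
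Twice the sum of the first two terms on the right equals
$$\sum_ja_j\big(\|\omega_j-u\|^2-\|w-\omega_j\|^2\big)-\|z^+-u\|^2-\|z^+-w\|^2 .$$
Twice the third term is at most $\gamma^2\|\hat F-\Delta_0\|^2+\|z^+-w\|^2$.

Define
$$V_k(u)=a_0\|\omega_0-u\|^2+\tfrac12\sum_{j\ge1}\|\omega_j-u\|^2,$$
$$\Xi_k(u)=\tfrac12\sum_{j\ge1}(\mathbf 1_{\{\ell\ge j\}}-p_j)\big(\|z^+-u\|^2-\|\omega_j-u\|^2\big).$$
Line 7 gives $V_{k+1}(u)-V_k(u)=\|z^+-u\|^2-\sum_ja_j\|\omega_j-u\|^2+\Xi_k(u)$. Consequently, for all $u\in Z$,
$$2\gamma[\langle F(w),w-u\rangle+g(w)-g(u)]\le V_k(u)-V_{k+1}(u)+X_k(u), \tag{8}$$
where
$$X_k(u)=\Xi_k(u)-2\gamma\langle\eta_k,w-u\rangle+\gamma^2\|\hat F-\Delta_0\|^2-\sum_ja_j\|w-\omega_j\|^2 .$$

Fix $u$. Both $\Xi_k(u)$ and $\langle\xi_k,w-u\rangle$ have mean zero. Lemma 1 gives $\mathbb E\|\hat F-\Delta_0\|^2\le2L^2r_0$. By (6),
$$2|\mathbb E\langle e_j^k,w-u\rangle|=2|\mathbb E\langle e_j^k,w-\omega_j\rangle|\le2Lp_j(\sqrt{r_j}+\sqrt{r_{j+1}})\sqrt{r_j}\le L(3p_jr_j+2p_{j+1}r_{j+1}).$$
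Since $a_j\ge p_j/2$ and $\gamma L=1/24$,
$$\mathbb EX_k(u)\le\big(5\gamma L+2\gamma^2L^2-\tfrac12\big)R_k\le-R_k/4. \tag{9}$$

*Linear convergence.* At $u=z^*$, the bracket in (8) is at least $\mu\|w-z^*\|^2$. Hence
$$\mathbb EV_{k+1}(z^*)\le\mathbb EV_k(z^*)-2\gamma\mu\,\mathbb E\|w-z^*\|^2-R_k/4. \tag{10}$$
Moreover, $\mathbb EV_k(z^*)\le2(J+1)\mathbb E\|w-z^*\|^2+2^{J+1}R_k$. It follows that $\mathbb EV_{k+1}(z^*)\le(1-\theta)\mathbb EV_k(z^*)$. The first estimate now follows from
$$V_K(z^*)\ge\tfrac12\|z^K-z^*\|^2,\qquad V_0(u)\le(J+1)\|z^0-u\|^2 .$$

*The gap.* Summing (10) gives $\sum_kR_k\le4(J+1)D^2$. The function $X_k$ is affine:
$$X_k(u)=X_k(z^0)+\langle\zeta_k+2\gamma\eta_k,u-z^0\rangle,\qquad\zeta_k=\sum_{j\ge1}(\mathbf 1_{\{\ell\ge j\}}-p_j)(\omega_j-z^+).$$
Nonexpansiveness gives $\mathbb E\|z^+-w\|^2\le2\gamma^2L^2r_0\le R_k/2$, so
$$\mathbb E\|\zeta_k\|^2\le J\sum_{j\ge1}p_j\mathbb E\|\omega_j-z^+\|^2\le3JR_k .$$
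The $\zeta_k$ are martingale differences. Therefore $\mathbb E\|\sum_k\zeta_k\|\le\sqrt{12}\,(J+1)D$.

The $\xi_k$ are also martingale differences, with $\mathbb E\|\xi_k\|^2\le L^2r_0$. By (7),
$$\mathbb E\Big\|\sum_ke_j^k\Big\|^2\le\frac2{p_j}\sum_k\mathbb E\|e_j^k\|^2,$$
and by (6) the $k$-th term on the right is at most $4L^2p_j(r_j+r_{j+1})$. Applying the Cauchy–Schwarz inequality to the $J+1$ parts of $\eta_k$, we get
$$\mathbb E\Big\|\sum_k\eta_k\Big\|^2\le12(J+1)L^2\sum_kR_k\le48(J+1)^2L^2D^2 .$$

Now sum (8) over $k<K$, use monotonicity of $F$ and convexity of $g$, and take the supremum over $u$. With (9), this gives
$$2\gamma K\,\mathbb E\operatorname{Gap}\le\big(1+\sqrt{12}+\sqrt{48}/12\big)(J+1)D^2\le6(J+1)D^2 .$$
This is the second estimate. ∎

**Proof of Corollary 1.** We have $1/\theta=O((\kappa+H/\Phi)\log n)$. For the first claim take $K=\lceil\theta^{-1}\ln(2(J+1)/\varepsilon)\rceil$. For the second take $K=\lceil72(J+1)LD^2/\varepsilon\rceil$. ∎

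## D Lower Bounds

Here $i_0$ is uniform and $\pi(S)=|S|/n$.

### D.1 Courses

A *course* consists of a nonempty set $B$ of indices, a finite alphabet $\mathcal Y$, and vectors $v_1,\dots,v_n\in\mathbb R^{\mathcal Y}$ of norm at most $1$ whose mean $\bar v$ is nonzero. Define
$$\beta=\min\{\pi(B),\|\bar v\|\},\qquad A_y=\{x:v_x(y)\ne0\},\qquad\rho(y)=\bar v(y)^2/\|\bar v\|^2 .$$
We call $\beta$ the *strength* of the course.

Draw $y_1,y_2,\dots$ from $\rho$, independently of each other and of the chain. Let $N_T$ be the supremum of those $m$ for which the chain visits
$$B,\ A_{y_1},\ B,\ \dots,\ A_{y_m},\ B$$
at nondecreasing times in $[0,T]$. Put $N_T=0$ if there is no such $m$. We say that the course *has lap time* $s>0$ if
$$\mathbb EN_T\le(T+2H)/s\qquad\text{for all }T .$$

**Lemma 2.**

1. *If $\sum_y\rho(y)\mathbb E_x\tau_{A_y}\ge s$ for all $x\in B$, the course has lap time $s$.*
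2. *Every lap time is at most $2H$.*
3. *Let $A,B$ be disjoint and nonempty, with $\mathbb E_x\tau_B\ge s$ for all $x\in A$. The one-letter course $v_x=\mathbf 1_A(x)$ has strength $\min\{\pi(A),\pi(B)\}$ and lap time $s/(1-\pi(B))$.*
4. *A course has the same lap times for $P$ and $P^\top$.*

**Proof.** Let $\sigma_0=\tau_B$. From time $\sigma_{m-1}$, wait until the chain is in $A_{y_m}$ and then until it is in $B$; call the resulting time $\sigma_m$. For $m\ge1$, we have $N_T\ge m$ exactly when $\sigma_m\le T$. Put
$$W=\sum_{m\ge1}\mathbf 1_{\{\sigma_{m-1}\le T\}}(\sigma_m-\sigma_{m-1}).$$

Finishing the lap in progress at time $T$ takes at most $2H$ further steps in expectation, so $\mathbb EW\le T+2H$. Under the hypothesis of part 1, the strong Markov property gives $\mathbb EW\ge s\,\mathbb EN_T$. This proves part 1.

If the course has lap time $s$, then $N_T$ is finite and $T\le\sigma_0+W$. Each lap has conditional mean length at most $2H$. Hence $T\le H+2H(1+\mathbb EN_T)$. Dividing by $T$ and letting $T\to\infty$ proves part 2.

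For part 3, let $c$ be the probability that $i_0\in B$ and the chain visits $A$ before returning to $B$. Each completed lap contains a distinct excursion of this kind, so stationarity gives $\mathbb EN_T\le cT$. Kac's formula and the strong Markov property at $\tau_A$ give
$$1-\pi(B)=\mathbb E\big[\mathbf 1_{\{i_0\in B\}}(\tau_B^+-1)\big]\ge cs .$$

For part 4, the sequence $(i_T,\dots,i_0)$ is a stationary chain with matrix $P^\top$. The list of sets has the same law when read backwards, and $H$ is unchanged. ∎

Choose $x,y$ with $\mathbb E_x\tau_y\ge H/2$. Part 3 gives a course with
$$\beta=1/n,\qquad s=H/2. \tag{11}$$

### D.2 Every Chain Has a Slow Course

**Lemma 3.** *Some course has strength $\beta$ and lap time $s$ with $\beta s\ge\Phi/(14\ln n)$.*

**Proof.** Let $\Psi$ be the supremum of $\beta s$ over all courses and their lap times. By Lemma 2 and (11), it is positive, finite, and the same for $P$ and $P^\top$. Put $\Gamma=nG$ and $\Lambda=6\Psi\ln n$.

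For a probability vector $\rho$, let $\varphi=\Gamma\rho$. This function has mean zero, and $P\varphi=\varphi+1-n\rho\le\varphi+1$. Optional stopping gives, for every nonempty $S$,
$$\mathbb E_x\tau_S\ge\min_S\varphi-\varphi(x). \tag{12}$$

*Step 1: $\varphi\ge-\Lambda$.* Let $m$ be a median of $\varphi$. Apply Lemma 2(3) and (12) with $A=\{\varphi\le m\}$ and $B=\{\varphi\ge m+s\}$. This gives $\pi(\varphi\ge m+s)\le\Psi/s$ for all $s>0$. The set is therefore empty for $s>n\Psi$. Since $\varphi$ has mean zero,
$$-m\le\int_0^{n\Psi}\min\{1,\Psi/s\}\,ds=\Psi(1+\ln n).$$

Next, for $a\le m$, take $A=\{\varphi<a-2\Psi\}$ and $B=\{\varphi\ge a\}$. If $A$ is nonempty, this course has strength $\pi(A)$ and lap time $2\Psi/\pi(\varphi<a)$. In either case,
$$\pi(\varphi<a-2\Psi)\le\tfrac12\pi(\varphi<a).$$
Start from $\pi(\varphi<m)\le1/2$ and apply this $\lfloor\log_2n\rfloor$ times. The resulting set has measure below $1/n$, so it is empty. Thus
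$$\varphi\ge-\Psi(1+\ln n+2\log_2n)\ge-\Lambda .$$

In particular, all entries of $\Gamma$ are at least $-\Lambda$. Markov's inequality applied to $\varphi+\Lambda$ also gives
$$\pi(\varphi\le\Lambda)\ge\tfrac12. \tag{13}$$

*Step 2: large entries of $\Gamma$ are rare.* Fix $s\ge2\Lambda$ such that $\mathcal R=\{(x,y):\Gamma_{xy}\ge s\}$ is nonempty. Let $d_x$ and $d'_y$ count its elements in row $x$ and column $y$. We have $\sqrt{d'_y/d_x}+\sqrt{d_x/d'_y}\ge2$, and replacing $P$ by $P^\top$ transposes $\mathcal R$. We may therefore assume that
$$\sum_{(x,y)\in\mathcal R}\sqrt{d'_y/d_x}\ge|\mathcal R| .$$

Take $\mathcal Y=\{1,\dots,n\}$, with $v_x(y)=d_x^{-1/2}$ on $\mathcal R$ and $v_x(y)=0$ elsewhere. The vector $(\sqrt{d'_y})_y$ has norm $\sqrt{|\mathcal R|}$, and its inner product with $\bar v$ is at least $|\mathcal R|/n$. Hence $\|\bar v\|\ge\sqrt{|\mathcal R|}/n$.

Let $\rho$ be the distribution associated with $\bar v$, and take $B=\{\Gamma\rho\le\Lambda\}$. By (13), the strength of this course is at least $\sqrt{|\mathcal R|}/(2n)$. Applying (12) to each column of $\Gamma$ gives, for $x\in B$,
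$$\sum_y\rho(y)\mathbb E_x\tau_{A_y}\ge\sum_y\rho(y)(s-\Gamma_{xy})\ge s-\Lambda\ge s/2 .$$
By Lemma 2(1), the course has lap time $s/2$. Therefore
$$|\mathcal R|/n^2\le16\Psi^2/s^2 .$$
In particular, $\mathcal R$ is empty for $s>4n\Psi$.

*Step 3: integration.* Steps 1 and 2 give
$$\Phi^2=\int_0^\infty2s\,\frac{|\{(x,y):|\Gamma_{xy}|\ge s\}|}{n^2}\,ds\le4\Lambda^2+32\Psi^2\ln n<(14\Psi\ln n)^2 .$$
The last inequality is strict, so the required course exists. ∎

### D.3 From a Course to a Hard Problem

**Lemma 4.** *Take a course with strength $\beta$ and lap time $s$, let $\kappa\ge2$, and fix a method stopped at time $T$. There is a random problem with affine, $L$-Lipschitz, $\mu$-strongly monotone summands and any prescribed $\|z^*\|>0$ such that, with probability at least $3/4$,*
$$\|\hat z-z^*\|^2>\frac15\Big(1+\frac6{\beta\kappa}\Big)^{-46(T+2H)/s}\|z^*\|^2 .$$
*The problem is independent of the index sequence and of the method's randomness.*

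**Proof.** Put $k=\lceil10(T+2H)/s\rceil$ and $m=2k+1$. Since $s\le2H$, we have $2m\le46(T+2H)/s$.

*The tree.* Let $\mathcal H=\bigoplus_{l=0}^{2m-1}\mathcal H_l$, where $\mathcal H_l$ is a copy of $(\mathbb R^{\mathcal Y})^{\otimes\lfloor l/2\rfloor}$. Its standard basis is indexed by a level $l$ and a word of length $\lfloor l/2\rfloor$. Let $S_x$ vanish on the last level and otherwise map $\mathcal H_l$ to $\mathcal H_{l+1}$ by
$$S_xh=\frac{\beta}{\pi(B)}\mathbf 1_B(x)\,h\quad(l\text{ even}),\qquad S_xh=\frac\beta{\|\bar v\|}\,h\otimes v_x\quad(l\text{ odd}).$$
Then $\|S_x\|\le1$. On every level except the last, the mean $\bar S$ is $\beta$ times an isometry. Let $f_0$ be the basis vector of $\mathcal H_0$, and put $f_{l+1}=\bar Sf_l/\beta$. These are orthonormal vectors, and $\bar S^\top f_{l+1}=\beta f_l$.

Set $\lambda=L/6$, and define $q\in(0,1)$ by $q^{-1}-q=\mu/(\lambda\beta)$. Then $q^{-1}\le1+6/(\beta\kappa)$. With $\Pi_{\rm last}$ the projection onto the last level, put
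$$M_x=\mu I+\lambda(S_x^\top-S_x)+\lambda\beta q\,\Pi_{\rm last},\qquad b=\frac{\lambda\beta}qf_0 .$$
Each $M_x$ is $\mu$-strongly monotone and has norm at most $\mu+3\lambda\le L$. The mean operator $\bar M$ satisfies
$$\bar Mz^\circ=b,\qquad z^\circ=\sum_{l=0}^{2m-1}q^lf_l .$$
Indeed, the coefficient of $f_l$ in $\bar Mz^\circ$ is $q^l(\mu+\lambda\beta(q-q^{-1}))=0$ for $l\ge1$, and $\mu+\lambda\beta q=\lambda\beta/q$ for $l=0$.

*Reached coordinates.* Consider the basis vector with level $l$ and word $(y_1,y_2,\dots)$. Call it *reached by time $t$* if the chain visits the first $l$ sets of $B,A_{y_1},B,A_{y_2},\dots$ at nondecreasing times in $[0,t]$. Let $\mathcal V_t$ be the span of the reached vectors. These spaces increase with $t$ and contain $b$.

The operator $S_{i_t}^\top$ maps a reached vector to a multiple of its parent. The operator $S_{i_t}$ maps it into the span of those children whose additional set contains $i_t$. Thus $\mathcal V_t$ is invariant under $M_{i_t}$.

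The squared coordinates of $f_m$ are the products $\rho(y_1)\cdots\rho(y_k)$. Hence
$$\|\operatorname{Proj}_{\mathcal V_T}f_m\|^2=\mathbb P(N_T\ge k\mid i_0,\dots,i_T).$$
The mean of this variable is at most $\mathbb EN_T/k\le1/10$. With probability at least $4/5$, the variable is at most $1/2$. The same bound then holds at all deeper levels, because ancestors of reached vectors are reached. On this event,
$$\operatorname{dist}(z^\circ,\mathcal V_T)^2\ge\frac12\sum_{l=m}^{2m-1}q^{2l}\ge\frac{q^{2m}}4\|z^\circ\|^2. \tag{14}$$

*Arbitrary methods.* We now hide the basis by a random rotation, in the spirit of the Krylov reductions of Nemirovski [1992] and Chewi et al. [2023]. Count the output as one more query, and let $Q$ bound the total number of queries. Put $d_1=\dim\mathcal H$ and $d_2=100\,d_1Q$. Let $\mathbf e$ be a unit vector in $\mathbb R^{d_2}$, and let $O$ be a Haar orthogonal matrix on $\mathcal H\otimes\mathbb R^{d_2}$. Define
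$$F_x(z)=O\big[(M_x\otimes I)O^\top z-b\otimes\mathbf e\big],\qquad z^*=O(z^\circ\otimes\mathbf e).$$

Fix the index sequence and the method's randomness. Draw $Q$ independent standard Gaussian vectors in $\mathcal H\otimes\mathbb R^{d_2}$. View them as $d_1\times d_2$ matrices, and let $E\subset\mathbb R^{d_2}$ be the span of all their rows.

We generate $O$ gradually. At each stage it is known as a map from a subspace $\mathcal K'$ onto a subspace $\mathcal K$, both initially zero. Conditionally on the past, it is a uniformly random isometry between their orthogonal complements. A query $z$ at time $t$ is processed in two steps.

1. If $z\notin\mathcal K$, reveal the image under $O^\top$ of the normalized component of $z$ orthogonal to $\mathcal K$. This image is uniform on the unit sphere of $\mathcal K'^\perp$. Generate it by projecting an unused Gaussian vector onto $\mathcal K'^\perp$ and normalizing. Enlarge both subspaces.
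2. The vector $a=(M_{i_t}\otimes I)O^\top z-b\otimes\mathbf e$ is now determined. Reveal the answer $Oa$ from its conditional law, adding $a$ to $\mathcal K'$ and $Oa$ to $\mathcal K$.

The space $\mathcal W_t=\mathcal V_t\otimes\mathbf e+\mathcal H\otimes E$ contains the Gaussian vectors and $b\otimes\mathbf e$. It is also invariant under $M_{i_t}\otimes I$. By induction, $\mathcal K'\subseteq\mathcal W_t$ throughout time $t$. In particular, $O^\top\hat z\in\mathcal W_T$. Projecting $O^\top(\hat z-z^*)$ onto $\mathcal H\otimes E^\perp$ gives
$$\|\hat z-z^*\|^2\ge\operatorname{dist}(z^\circ,\mathcal V_T)^2\big(1-\|\operatorname{Proj}_E\mathbf e\|^2\big).$$

The law of $E$ is rotation invariant, so $\mathbb E\|\operatorname{Proj}_E\mathbf e\|^2\le d_1Q/d_2=1/100$. The last factor therefore exceeds $4/5$ with probability at least $19/20$. Together with (14), this proves the bound with probability at least $3/4$. Rescaling $b$ gives any prescribed $\|z^*\|$. ∎

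### D.4 Proof of Theorem 2

(a) The success event has probability at least $1/2$, so it intersects the event of Lemma 4. Therefore
$$T+2H\ge\frac{s\ln(1/(5\varepsilon))}{46\ln(1+6/(\beta\kappa))}.$$
The course of Lemma 3 and the inequality $\ln(1+t)\le t$ give the first term in (3). The course (11) and $\kappa\ge2$ give the second.

(b) Use the same problems with $\|z^*\|=D/2$ and $\mu=144\varepsilon/D^2\le L/2$. Suppose that $\|\hat z-z^*\|>D/6$. Let $u$ be the point of the segment from $z^*$ to $\hat z$ at distance $D/12$ from $z^*$. Then $\|u\|\le D$, and $\hat z-u=t(u-z^*)$ with $t>1$. Since $F(z^*)=0$,
$$\operatorname{Gap}(\hat z)\ge t\langle F(u),u-z^*\rangle>\mu D^2/144=\varepsilon .$$
A gap of at most $\varepsilon$ thus forces a relative squared error of at most $1/9$. The argument of part (a), with $\kappa=LD^2/(144\varepsilon)$, completes the proof. ∎

## E Arbitrary Chains

**Proof of Theorem 3.** We change time. Let $P'=I-\operatorname{diag}(\pi)(I-P)$. From state $x$, this chain makes a $P$-transition, called a *move*, with probability $\pi_x$. Otherwise it stays in place. It is irreducible and doubly stochastic.

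Since $I-P'=\mathcal L/n$, we have $\Phi(P')=n\Phi$. The mean waiting time for a move from $x$ is $1/\pi_x$, so the occupation identity gives $H(P')=nH$.

From any initial state, the following two estimates hold.

- *The first $T'$ steps contain at most $H+T'/n$ moves in expectation.* First wait for an independent uniformly chosen state, which takes at most $H$ moves on average. From then on, each step is a move with probability $1/n$.
- *The first $T$ moves take at most $n(H+T)$ steps in expectation.* First wait for an independent state drawn from $\pi$, which takes at most $nH$ steps on average. From then on, each move takes $\sum_x\pi_x/\pi_x=n$ steps on average.

*Upper bound.* A method that observes the $P$-chain and knows $\pi$ can simulate $P'$ by inserting geometric holding times. By Corollary 1 and Markov's inequality, Algorithm 2 on $P'$ achieves (2) with probability at least $7/8$ within
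$$T'=O\big(n(H+\Phi\kappa)\log^2n\,\log(1/\varepsilon)\big)$$
steps. Stopping after $8(H+T'/n)$ moves leaves a success probability of at least $3/4$.

Each call of the estimator, and each exact evaluation of $F$, uses at most two fixed points. Values can therefore be reused between moves. The number of oracle calls is at most twice the number of moves plus $O(K)$, where
$$K=O\big((\kappa+H/\Phi)\log n\,\log(1/\varepsilon)\big).$$
This is within the stated bound because $\Phi\ge1/2$. To see the last inequality, choose $x$ with $\pi_x\le1/n$. Row $x$ of $\mathcal L$ has norm at most $\sqrt2$, while row $x$ of $\mathcal L\mathcal L^\dagger=I-\Pi$ has norm at least $1/\sqrt2$.

*Lower bound.* Take a method for $P$ that stops at time $T$ and succeeds with probability at least $3/4$. Run it along the moves of $P'$. The moves can be simulated from the trajectory: every change of state is a move, and a stay at $x$ is declared a move with probability $\pi_xP_{xx}/P'_{xx}$.

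Stopping after $4n(H+T)$ steps of $P'$ leaves a success probability of at least $1/2$. Applying Theorem 2(a) to $P'$ and dividing by $n$ gives
$$4T+6H\ge\max\Big\{\frac{\Phi\kappa}{4000\ln n},\ \frac H{92\ln(1+3n)}\Big\}\ln\frac1{5\varepsilon}.$$
If $\varepsilon\le n^{-C}$ with $C$ large enough, the right side is at least $12H$. Then $4T$ is at least half of the right side, which proves the lower bound. Every summand in the hard problems is $\mu$-strongly monotone, so the last claim of the theorem follows as well. ∎
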